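\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{Clipping Beyond the Mean:\\ Optimal Subsample-and-Aggregate Under Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clipping frees a private mean estimator from paying for the most influential rows of the data. We extend it to arbitrary statistics. After down-weighting a small constant fraction of the data, any $k$ adaptively chosen statistics of $m$ samples each can be evaluated privately on any dataset with $\tilde O(m+\sqrt{km})$ rows. Subsample-and-aggregate needs $m\sqrt k$ rows. The new bound is optimal up to logarithmic factors, and the down-weighting is necessary. As a consequence, every robust estimator in Euclidean $\mathbb R^d$ that needs $m$ samples can be made private with $\tilde O(m+\sqrt{dm})$ samples, where the two standard transformations need $m\sqrt d$ and $m+d$. We obtain similar savings for black-box private prediction and for the private composition of replicable algorithms.
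\end{abstract}

\section{Introduction}
The noise that differential privacy (DP) requires is set by the individual who can affect the answer most. For the mean, the remedy is to clip the largest rows and calibrate the noise to the others. Huang, Liang and Yi \cite{HLY} showed how to center and clip the data so that the error is governed by the diameter of the instance, as soon as there are $\tilde O(\sqrt d)$ rows in dimension $d$. Clipping works because the mean is linear, so the influence of a row can be read off that row.

Most statistics are not linear. Suppose we are only given a procedure that needs $m$ samples. The general method for making it private is \emph{subsample-and-aggregate} \cite{NRS}, which runs the procedure on disjoint blocks of $m$ rows and privately averages the results. Releasing $k$ numbers takes about $\sqrt k$ blocks, hence $m\sqrt k$ rows. This treats every row as though it controlled its whole block on every query, although few rows can be that influential. One would like to clip those few. However, the influence of a row now depends on the other rows. The decision to clip one person leaks information about others, and it changes who has to be clipped next. In this paper we overcome both obstacles and determine how many rows are needed.

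\subsection{Dense Reweightings}
Let $\D=(z_1,\dots,z_n)\in\X^n$, where the domain $\X$ is arbitrary. For nonzero $w\in[0,1]^n$, let $\D_w$ be the distribution that picks row $i$ with probability $w_i/\|w\|_1$. We call $w$ \emph{$\gamma$-dense} if $\|w\|_1\ge(1-\gamma)n$. The empirical distribution, also written $\D$, is then a mixture that gives $\D_w$ weight at least $1-\gamma$.

An analyst asks $k$ queries adaptively. A \emph{numerical query} is any function $q:\X^m\to[-1,1]$, and its value on a distribution $P$ is $q(P):=\E_{S\sim P^m}[q(S)]$. A \emph{vote query} is any function $A:\X^m\to\mathcal Y$ into a countable set.

\begin{definition}\label{def:acc}
A mechanism is \emph{$(\alpha,\gamma,\delta)$-accurate} if it fixes hidden weights $w^{(j)}$ \emph{before receiving the $j$-th query}, and, for every dataset and analyst, the following hold for all $j\in[k]$ with probability $1-\delta$. Write $P_j:=\D_{w^{(j)}}$.
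\begin{enumerate}
\item The weights $w^{(j)}$ are $\gamma$-dense.
\item The answer to a numerical query $q$ is within $\alpha$ of $q(P_j)$.
\item The answer to a vote query $A$ is either $\bot$ or a value that $A(S)$ takes with probability above $1/2$ for $S\sim P_j^m$. It is not $\bot$ if some value has probability at least $0.9$.
\end{enumerate}
\end{definition}

The order of events matters. Deleting a $\gamma$-fraction of the data after seeing a query can change its value completely, for example by removing all training points near a test point. Here the weights cannot depend on the query being answered. All our applications use this property.

\subsection{Our Results}
Let $\eps\in(0,1]$ and $\alpha,\gamma,\delta\in(0,1/10]$. For a sufficiently large absolute constant $C$, set
\[R:=\Big\lceil C\ln\frac{nk}{\alpha\eps\delta}\Big\rceil,\qquad \Lambda:=R^3 .\]

\begin{theorem}\label{thm:main}
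There is an $(\eps,\delta)$-DP, $(\alpha,\gamma,\delta)$-accurate mechanism for $k$ adaptive queries on $m$ samples whenever
\begin{equation}\label{eq:n}
n\ \ge\ \frac{\Lambda^{10}}{\eps^2}\left(\frac{m}{\alpha^2}+\frac1\alpha\sqrt{\frac{km}{\gamma}}\right).
\end{equation}
\end{theorem}

Nothing is assumed about the data or the queries, and the bound does not depend on $|\X|$ or $|\mathcal Y|$. For constant $\alpha,\gamma,\eps$ it is $\tilde O(m+\sqrt{km})$. Thus $m$ queries cost no more than one, up to logarithmic factors. In Section~\ref{sec:lb} we show that both terms are necessary, and that $\Omega(m\sqrt k)$ rows are necessary if $\gamma=0$.

We give three applications, stated here for constant privacy and accuracy parameters.
\begin{enumerate}
\item \emph{Estimation} (Section~\ref{sec:est}). Any estimator in $\mathbb R^d$ that uses $m$ samples and tolerates a constant fraction of corruptions can be made private with $\tilde O(m+\sqrt{dm})$ samples, losing a constant factor in $\ell_2$ error. Subsample-and-aggregate needs $\tilde O(m\sqrt d)$ samples \cite{NRS,Friendly}, and the reductions from robustness to privacy need $\tilde O(m+d)$ \cite{HKMN,AUZ}. At $m=\sqrt d$ both bounds are $d$, and ours is $d^{3/4}$.
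\item \emph{Prediction} (Section~\ref{sec:ext}). Any agnostic learner that uses $m$ examples can label $k$ public test points, privately and online, from $\tilde O(m+\sqrt{km})$ examples. Voting over disjoint blocks \cite{PATE,DF,BTT} needs $\tilde O(m\sqrt k)$.
\item \emph{Composition} (Section~\ref{sec:ext}). Any $k$ adaptively chosen replicable algorithms with $m$ samples each can be run privately on one arbitrary dataset of $\tilde O(m+\sqrt{km})$ rows. Privatizing each \cite{GKM,Stable} and composing needs $\tilde O(m\sqrt k)$.
\end{enumerate}

These are results on sample complexity. The mechanism solves a stochastic differential equation with $n^{O(R)}$ terms, and we make no claim about its running time. The logarithmic factor is large and has not been optimized. We also do not claim that the dependence on $\alpha$ and $\eps$ in \eqref{eq:n} is optimal.

\subsection{Related Work}
Following \cite{HLY}, instance-specific guarantees have been developed for means and monotone statistics \cite{Dick,Shifted}. The role of the covariance in mean estimation is studied in \cite{Dagan,Gaucher}. Linder et al.\ \cite{Linder} privatize an arbitrary real function by returning a value between its minimum and maximum over large subsets of the data. Those subsets depend on the function, so their guarantee does not imply Definition~\ref{def:acc}.

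Adaptive queries on $m$-tuples were studied by Feldman and Steinke \cite{FS} and by Blanc \cite{Blanc}, with the different goal of generalization. On unrestricted domains their bounds grow as $m\sqrt k$. Bun, Nissim and Stemmer \cite{BNS} asked when many tasks can be solved privately for less than the cost of composition. Banihashem et al.\ \cite{RepComp} compose replicable algorithms while preserving replicability rather than privacy.

Our method builds on several earlier ideas. Removing individuals whose privacy budget is spent is the principle of \cite{FZ,KMS}, where each person's cost can be computed from their own row and the transcript. Chaudhuri et al.\ \cite{Ustat} reweight rows by their local H\'ajek projections in order to release one U-statistic. Soloff, Barber and Willett \cite{SBW} showed that bagging makes the average influence small, which corresponds to the case $r=1$ of \eqref{eq:bessel}. Our privacy proof is a coupling by change of measure, a technique from stochastic analysis \cite{Hairer,ATW} that is related to privacy amplification by iteration \cite{FMTT}. The new part is a dynamics on the weights that limits the influence of every small group of rows and is stable enough for this coupling to succeed (Lemma~\ref{lem:key}).

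\section{Preliminaries}
\subsection{Differential Privacy}
Datasets are \emph{neighbors} if they differ in one row. Two random variables are \emph{$(\eps,\delta)$-close} if every event has, under each of them, at most $e^\eps$ times its probability under the other, plus $\delta$. An interactive mechanism is $(\eps,\delta)$-DP if, for every analyst, its transcripts on neighbors are $(\eps,\delta)$-close. It suffices to consider deterministic analysts. All maps are assumed measurable. The endpoints of a chain of $s$ steps, each $(\eps_0,\delta_0)$-close, are $(s\eps_0,\,se^{s\eps_0}\delta_0)$-close.

\subsection{Poisson Variables and Martingales}
The first lemma is Parseval's identity for Charlier polynomials.

\begin{lemma}[\cite{LP}]\label{lem:fock}
Let $N_1,\dots,N_n$ be independent Poisson variables with means $\lambda_i$, let $\phi$ be bounded, and let $F(\lambda)=\E[\phi(N)]$. Then $\partial_iF=\E[\phi(N+e_i)-\phi(N)]$, and
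\[\E[\phi(N)^2]=\sum_{r\ge0}\frac1{r!}\sum_{i_1,\dots,i_r}\lambda_{i_1}\cdots\lambda_{i_r}\,(\partial_{i_1}\cdots\partial_{i_r}F)^2 .\]
\end{lemma}

We use It\^o's formula, Girsanov's theorem for bounded drifts, and strong existence and uniqueness for equations with Lipschitz coefficients \cite{RY}. We also use the exponential martingale inequality.

\begin{lemma}[\cite{RY}]\label{lem:mart}
Let $M$ be a continuous local martingale with $M_0=0$. For $a,\lambda>0$,
\[\Pr[\exists t: M_t\ge a+\lambda\langle M\rangle_t]\le e^{-2a\lambda}.\]
In particular, $\Pr[\exists t:|M_t|\ge2\sqrt{\Lambda V}\text{ and }\langle M\rangle_t\le V]\le2e^{-2\Lambda}$ for every $V>0$.
\end{lemma}

\section{Our Method}
Assume \eqref{eq:n} and set
\[p=\frac{\Lambda m}{n},\quad \sigma=\frac\alpha\Lambda,\quad \kappa=\frac{\eps^2}{\Lambda^4},\quad K=\frac{\Lambda^4}{\kappa},\quad c_r=\frac{K^{r/2}}{\kappa\sigma},\quad \beta=\frac1{2R},\quad a_r=1-r\beta .\]
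Thus $1=a_0>\dots>a_R=1/2$. Substituting \eqref{eq:n} gives
\begin{equation}\label{eq:par}
KRp\le\tfrac14,\qquad c_0p\le\alpha/\Lambda^4,\qquad kc_0^2p\le\gamma n/\Lambda^9 .
\end{equation}
We use freely that $R\ge C$ and $nk/(\alpha\eps\delta)\le e^{R/C}$. Unmarked norms are Euclidean, or Frobenius for matrices.

\subsection{Influences of Groups of Rows}
We treat every query as a function $q:\X^{2m}\to[-1,1]$. A numerical query ignores its last $m$ arguments. A vote query $A$ becomes $q(S,S')=\mathbf 1[A(S)=A(S')]$.

Take $N_i\sim\mathrm{Poisson}(pw_i)$ copies of row $i$, independently. Let $\phi(N)$ be the average of $q$ over ordered $2m$-tuples of distinct copies, or $0$ if there are fewer than $2m$ copies. Given their total number, the copies form an i.i.d.\ sample from $\D_w$. Hence
\begin{equation}\label{eq:f}
f(w):=\E[\phi(N)]=\Pr\big[\mathrm{Poisson}(p\|w\|_1)\ge2m\big]\cdot q(\D_w).
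\end{equation}
For a tuple $I=(i_1,\dots,i_r)\in[n]^r$, with repetitions allowed, define its \emph{influence} $G_I:=\partial_{w_{i_1}}\cdots\partial_{w_{i_r}}f$, and let $w_I:=\prod_tw_{i_t}$. The empty tuple has $G_\emptyset=f$. We write $Il$ for $I$ with $l$ appended. Lemma~\ref{lem:fock} gives
\begin{equation}\label{eq:bessel}
|G_I|\le(2p)^r,\qquad \sum_{I\in[n]^r}w_IG_I^2\le r!\,p^r .
\end{equation}
For $r=1$ and unit weights, the squared influences of an average row add up to at most $kp/n\approx km/n^2$ over all queries. This is the source of the term $\sqrt{km}$. Our task is to enforce a similar bound for every row.

\subsection{The Mechanism}
The mechanism keeps a hidden state $x\in[0,\infty)^n$, with weights $w_i=\sech x_i$. For $t\ge0$,
\begin{equation}\label{eq:sech}
e^{-t}\le\sech t\le\min\{1,2e^{-t}\},\qquad|\sech't|=\sech t\,\tanh t,\qquad|\sech''t|\le\sech t .
\end{equation}
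From now on the $G_I$ are functions of $x$ through $w$, and $g(x):=f(w)$. For $I\in[n]^r$ and $t\in[r]$, let
\[x_I:=\sum_{s=1}^rx_{i_s},\qquad u_{I,t}:=a_r\sum_{s=1}^re_{i_s}+\beta e_{i_t}.\]
Since $x\ge0$, for $1\le r\le R$ we have
\begin{equation}\label{eq:gate}
e^{-2a_{r-1}x_I}\le e^{-2\langle u_{I,t},x\rangle}\le e^{-2a_rx_I}\le w_I .
\end{equation}
Define the vector
\[b(x):=16\Lambda^3\sum_{r=1}^Rc_{r-1}^2\sum_{I\in[n]^r}G_I^2\sum_{t=1}^re^{-2\langle u_{I,t},x\rangle}\,u_{I,t}.\]
Define the matrix $\Sigma(x)$ to have the column $c_re^{-a_rx_I}\nabla_xG_I$ for each tuple $I$ of length $0\le r<R$. Its entries are
\[\Sigma_{l,I}=c_r\,e^{-a_rx_I}\,\sech'(x_l)\,G_{Il}.\]

Let $B$ and $W$ be independent standard Brownian motions, where $B$ has one coordinate for each column of $\Sigma$ and $W$ is scalar. The mechanism starts at $x(0)=0$. In round $j$ it does the following.
\begin{enumerate}
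\item Let $w^{(j)}$ be the weights at $x(j-1)$. Receive the query and form $g$, $b$ and $\Sigma$.
\item Run $dx=b(x)\,dt+\Sigma(x)\,dB$ over the time interval $[j-1,j]$.
\item Compute $y_j=\int_{j-1}^jg(x(t))\,dt+\sigma\,(W(j)-W(j-1))$.
\item For a numerical query, return $y_j$. For a vote query, return the most likely value of $A(S)$, $S\sim P_j^m$, if $y_j\ge2/3$, and return $\bot$ otherwise.
\end{enumerate}
The coefficients are bounded and Lipschitz on the orthant. Extend them to $\mathbb R^n$ by evaluating them at the positive part of $x$. The equation then has a unique strong solution. This solution stays in the orthant, because $b\ge0$ and row $l$ of $\Sigma$ vanishes when $x_l\le0$.

The drift $b$ does the clipping: it lowers the weights of all members of an influential group. The noise $\Sigma\,dB$ moves the state in the directions that the query and its influences can detect, which hides differences between two runs in those directions. Both forces depend on the data, so each can itself drive two runs apart. They are arranged in a ladder. The separation caused by the noise of order $r-1$ is absorbed by the drift and noise of order $r$. The separation caused by the drift of order $r$ is absorbed by the noise of order $r$. Each step costs a factor $K$, while \eqref{eq:bessel} gains a factor of about $p$, so the ladder can stop at order $R$.

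\subsection{Accuracy}
\begin{lemma}\label{lem:size}
For every query and every $x\ge0$:
\begin{enumerate}
\item[(a)] $\|b\|_1\le48\Lambda^3c_0^2p$;
\item[(b)] $\|\Sigma\|^2\le2c_0^2p$ and $\|\Sigma^T\mathbf 1\|^2\le2c_0^2p\,\|x\|_1$;
\item[(c)] $\|\nabla g\|^2\le p$, $\|\nabla g\|_\infty\le2p$ and $\|\nabla^2g\|_{\mathrm{op}}\le4p$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $1\le r\le R$ we have $r!\le R^{r-1}$, so \eqref{eq:par} gives $c_{r-1}^2r!\,p^r\le c_0^2p\,4^{1-r}$.

(a) Since $\|u_{I,t}\|_1\le r$, inequalities \eqref{eq:gate} and \eqref{eq:bessel} give $\|b\|_1\le16\Lambda^3c_0^2p\sum_rr^24^{1-r}$. The sum is less than $3$.

(b) Let $Q:=\sum_{r<R}c_r^2\sum_{I\in[n]^r}\sum_lw_Iw_lG_{Il}^2$. By \eqref{eq:bessel}, $Q\le2c_0^2p$. By \eqref{eq:sech} and \eqref{eq:gate}, $\|\Sigma\|^2\le Q$. Cauchy--Schwarz in each column gives $\|\Sigma^T\mathbf 1\|^2\le Q\sum_l\tanh^2x_l\le Q\|x\|_1$.

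(c) The gradient has entries $\sech'(x_l)G_l$, so the first two bounds follow from \eqref{eq:bessel}. The Hessian is the sum of the matrix with entries $\sech'(x_i)\sech'(x_l)G_{il}$ and the diagonal matrix with entries $\sech''(x_l)G_l$. Their operator norms are at most $\sqrt2p$ and $2p$.
\end{proof}

\begin{lemma}\label{lem:round}
From any state $x(j-1)\ge0$, we have $|y_j-g(x(j-1))|\le\alpha/2$ except with probability $4e^{-2\Lambda}$.
\end{lemma}
\begin{proof}
By It\^o's formula, Lemma~\ref{lem:size} and \eqref{eq:par}, the drift of $g(x(t))$ has absolute value at most
\[\|\nabla g\|_\infty\|b\|_1+\tfrac12\|\nabla^2g\|_{\mathrm{op}}\|\Sigma\|^2\le100\Lambda^3(c_0p)^2\le\alpha/4 .\]
Its quadratic variation over the round is at most $2(c_0p)^2\le\sigma^2$. By Lemma~\ref{lem:mart}, its martingale part and the added noise both stay below $2\sigma\sqrt\Lambda\le\alpha/8$ in absolute value, except with probability $4e^{-2\Lambda}$.
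\end{proof}

\begin{theorem}\label{thm:acc}
The mechanism is $(\alpha,\gamma,\delta)$-accurate.
\end{theorem}
\begin{proof}
The total drift of $\|x(t)\|_1=\langle\mathbf 1,x(t)\rangle$ over $[0,k]$ is at most $48\Lambda^3kc_0^2p\le\gamma n/2$. Until this process reaches $\gamma n$, its quadratic variation is at most $2kc_0^2p\,\gamma n\le2(\gamma n)^2/\Lambda^9$. By Lemma~\ref{lem:mart}, it reaches $\gamma n$ with probability at most $2e^{-2\Lambda}$. Otherwise all the weight vectors are $\gamma$-dense, because $1-\sech t\le t$.

For dense weights, the Poisson variable in \eqref{eq:f} has mean at least $0.9\Lambda m$. It is below $2m$ with probability at most $e^{-\Lambda/16}\le\alpha/2$. Together with Lemma~\ref{lem:round}, this gives $|y_j-q(P_j)|\le\alpha$ in every round. The total failure probability is at most $6ke^{-2\Lambda}\le\delta$.

For a vote query whose most likely value has probability $\pi$, we have $\pi^2\le q(P_j)\le\pi$. So $y_j\ge2/3$ implies $\pi>1/2$, and $\pi\ge0.9$ implies $y_j\ge0.71$.
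\end{proof}

\subsection{Stability of the Dynamics}
The next lemma makes the ladder precise. Its left side bounds the rate at which two states at a small displacement $v$ drift apart. The first term on its right side is a rate that the coupling will be able to cancel.

\begin{lemma}\label{lem:key}
Let $x\ge0$ and $v\in\mathbb R^n$, and let a dot denote the derivative with respect to $x$ in direction $v$. For every query,
\[2\langle v,\dot b\rangle+\Lambda^2\|\dot\Sigma\|^2\ \le\ \kappa\|\Sigma^Tv\|^2+\frac{\|v\|^2}{10k}.\]
\end{lemma}
\begin{proof}
For $I\in[n]^r$, let $\|v_I\|^2:=\sum_tv_{i_t}^2$. Define
\[U_r:=\sum_{I\in[n]^r}e^{-2a_{r-1}x_I}G_I^2\|v_I\|^2,\qquad V_r:=\sum_{I\in[n]^r}e^{-2a_rx_I}\dot G_I^2 .\]
By the definition of $\Sigma$, $\|\Sigma^Tv\|^2=\sum_{r=0}^{R-1}c_r^2V_r$.

\emph{The noise.} Let $J=Il$ have length $r\in[R]$. Then
\[\dot\Sigma_{l,I}=c_{r-1}e^{-a_{r-1}x_I}\Big[\Big(\sech''(x_l)v_l-a_{r-1}\sech'(x_l)\sum_{t<r}v_{i_t}\Big)G_J+\sech'(x_l)\dot G_J\Big].\]
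Both derivatives of $\sech$ are at most $2e^{-a_{r-1}x_l}$ in absolute value. Hence
\[|\dot\Sigma_{l,I}|\le2c_{r-1}e^{-a_{r-1}x_J}\big(\sqrt R\,\|v_J\|\,|G_J|+|\dot G_J|\big).\]
Squaring, summing and using $a_{r-1}\ge a_r$, we get
\begin{equation}\label{eq:noise}
\|\dot\Sigma\|^2\le8\sum_{r=1}^Rc_{r-1}^2(RU_r+V_r).
\end{equation}

\emph{The drift.} Write $u=u_{I,t}$. Apart from its coefficient, the term $(I,t)$ contributes to $\langle v,\dot b\rangle$ the amount
\[e^{-2\langle u,x\rangle}\big(2G_I\dot G_I\langle u,v\rangle-2G_I^2\langle u,v\rangle^2\big)\le e^{-2\langle u,x\rangle}\big(\dot G_I^2-G_I^2\langle u,v\rangle^2\big).\]
With $s=\sum_tv_{i_t}$, we have
\[\sum_t\langle u_{I,t},v\rangle^2=(ra_r^2+2a_r\beta)s^2+\beta^2\|v_I\|^2\ge\beta^2\|v_I\|^2 .\]
Apply the upper bound of \eqref{eq:gate} to the positive terms and the lower bound to the negative terms. This gives
\begin{equation}\label{eq:drift}
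\langle v,\dot b\rangle\le16\Lambda^3\sum_{r=1}^Rc_{r-1}^2(RV_r-\beta^2U_r).
\end{equation}

\emph{The sum.} Since $32\Lambda^3\beta^2=8\Lambda^2R$, the terms $U_r$ cancel when we combine \eqref{eq:noise} and \eqref{eq:drift}. Also $32\Lambda^3R+8\Lambda^2\le\Lambda^4=\kappa K$. Therefore
\[2\langle v,\dot b\rangle+\Lambda^2\|\dot\Sigma\|^2\le\kappa\sum_{r=1}^Rc_r^2V_r\le\kappa\|\Sigma^Tv\|^2+c_R^2V_R .\]
Finally, $\dot G_I=\sum_l\sech'(x_l)v_lG_{Il}$. By Cauchy--Schwarz, \eqref{eq:gate} and \eqref{eq:bessel}, $V_R\le(R+1)!\,p^{R+1}\|v\|^2$. So \eqref{eq:par} and the choice of $R$ give $c_R^2V_R\le c_0^24^{-R}\|v\|^2\le\|v\|^2/(10k)$.
\end{proof}

\subsection{Privacy}
Let $\D$ and $\bar\D$ differ in row $i$. We connect their transcripts in three stages. We raise the initial value of $x_i$ in tiny steps until row $i$ has negligible weight, replace that row, and lower the initial value again. The step size is $h:=e^{-\Lambda}$. It is so small that crude bounds suffice for all higher-order terms.

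\begin{lemma}\label{lem:crude}
For every query, on the orthant:
\begin{enumerate}
\item[(a)] $g,b,\Sigma$ and their first two derivatives have norm at most $h^{-0.1}$;
\item[(b)] row $i$ of $\Sigma$, and the changes in $g,b,\Sigma$ caused by replacing $\D$ with $\bar\D$, have norm at most $h^{-0.1}e^{-x_i/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
There are $e^{O(R^2)}$ entries, each a sum of $e^{O(R^2)}$ terms. A term is the product of a coefficient of size $e^{O(R^2)}$, an exponential $e^{-\langle u,x\rangle}$ with $u\ge0$ and $\|u\|_1\le2R$, at most one factor $\sech'(x_l)$, and at most two influences. By \eqref{eq:bessel}, all influences and all their derivatives in $w$ are at most $1$ in absolute value. Since $e^{O(R^2)}\le e^{\Lambda/10}$, part (a) follows.

For (b), a term whose influence has $i$ in its tuple carries a factor of at most $2e^{-x_i/2}$. This includes all terms in row $i$ of $\Sigma$. Any other influence is the same for the two datasets when $w_i=0$, so its two values differ by at most $2w_i\le4e^{-x_i}$.
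\end{proof}

\begin{lemma}\label{lem:couple}
Fix a deterministic analyst. Consider two runs of the mechanism that either
\begin{enumerate}
\item[(i)] use the same dataset and start at $se_i$ and $s'e_i$, with $s,s'\ge0$ and $|s-s'|\le h$; or
\item[(ii)] use $\D$ and $\bar\D$, and both start at $5\Lambda e_i$.
\end{enumerate}
Their transcripts are $(7h\sqrt{\kappa\Lambda},\,9ke^{-2\Lambda})$-close.
\end{lemma}
\begin{proof}
\emph{The coupling.} Let the first run be driven by $(B,W)$ under a probability measure $\mathbb P$. Mark the quantities of the second run with bars, and let $\Delta=\bar x-x$. Drive the second run by $B-\int\psi\,dt$ and $W-\int\eta\,dt$, where
\[\psi=\kappa\,\Sigma(x)^T\Delta,\qquad\eta=\big(\bar g(\bar x)-g(x)\big)/\sigma\]
until a stopping time $\tau$, and $\psi=0$, $\eta=0$ afterwards. Here $\tau$ is the first time at which $\|\Delta\|=2h$, or the runs return different answers, or, in case (ii), $x_i=4\Lambda+1$. Until $\tau$ the runs receive the same queries, and the choice of $\eta$ makes $\bar y_j=y_j$ in every completed round. After $\tau$, each run continues with its own copy of the analyst.

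The controls $\psi,\eta$ are bounded and adapted. By Girsanov's theorem, the second run has its correct law under the measure $\mathbb Q$ defined by
\[\ln\frac{d\mathbb Q}{d\mathbb P}=\int\langle\psi,dB\rangle+\int\eta\,dW-\frac12\int(\|\psi\|^2+\eta^2)\,dt .\]
All probabilities below are under $\mathbb P$.

\emph{The states stay close.} Before $\tau$, Taylor's theorem and Lemma~\ref{lem:crude} give
\begin{align*}
\bar b(\bar x)-b(x)&=\dot b+O(h^{1.9}),\\
\bar\Sigma(\bar x)-\Sigma(x)&=\dot\Sigma+O(h^{1.9}),\\
\bar g(\bar x)-g(x)&=\dot g+O(h^{1.9}).
\end{align*}
The derivatives are taken at $x$ in direction $\Delta$, and they have norm $O(h^{0.9})$. In case (ii) we used $e^{-\bar x_i/2}\le h^2$.

Let $Z=\|\bar\Sigma(\bar x)-\Sigma(x)\|^2$. By It\^o's formula, $\|\Delta\|^2$ has a martingale part $M$ with $d\langle M\rangle\le16h^2Z\,dt$. Its drift is
\begin{align*}
&2\langle\Delta,\bar b(\bar x)-b(x)\rangle-2\kappa\langle\bar\Sigma(\bar x)^T\Delta,\Sigma(x)^T\Delta\rangle+Z\\
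&\quad=2\langle\Delta,\dot b\rangle+\Lambda^2\|\dot\Sigma\|^2-2\kappa\|\Sigma^T\Delta\|^2-(\Lambda^2-1)Z+O(\Lambda^2h^{2.8})\\
&\quad\le-\kappa\|\Sigma^T\Delta\|^2-(\Lambda^2-1)Z+h^2/k,
\end{align*}
where the last step uses Lemma~\ref{lem:key} and $\|\Delta\|\le2h$. So, for $t\le\min\{\tau,k\}$,
\begin{equation}\label{eq:energy}
\|\Delta(t)\|^2+\kappa\int_0^t\|\Sigma^T\Delta\|^2\ \le\ 2h^2+M_t-\frac{\Lambda^2-1}{16h^2}\langle M\rangle_t\ \le\ 3h^2 .
\end{equation}
By Lemma~\ref{lem:mart}, the second inequality holds for all such $t$ except with probability $e^{-(\Lambda^2-1)/8}\le e^{-2\Lambda}$.

\emph{The transcripts agree.} We rule out the three causes of $\tau$. The first is excluded by \eqref{eq:energy}.

In case (ii), $x_i$ has nonnegative drift. By Lemma~\ref{lem:crude}(b), its quadratic variation before $\tau$ is at most $1$. So it stays above $5\Lambda-2\sqrt\Lambda>4\Lambda+1$, except with probability $2e^{-2\Lambda}$.

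The answers can differ only on a vote query with $y_j\ge2/3$. By Lemma~\ref{lem:round}, except with total probability $4ke^{-2\Lambda}$, every such round has $g(x(j-1))\ge0.61$. Let $a$ be the value returned by the first run, and let $g_a$ be the function $g$ of the numerical query $\mathbf 1[A(S)=a]$. By \eqref{eq:f}, $g_a\ge g\ge0.61$ at $x(j-1)$. Lemma~\ref{lem:crude} then gives $\bar g_a(\bar x(j-1))>1/2$, so the second run also returns $a$.

\emph{The change of measure is small.} By \eqref{eq:energy}, $\int\|\psi\|^2\le3\kappa h^2$. The column of $\Sigma$ for the empty tuple is $\nabla g/(\kappa\sigma)$, so $|\eta|\le\|\psi\|+O(h^{1.9}/\sigma)$. Hence $\int(\|\psi\|^2+\eta^2)\le10\kappa h^2$. By Lemma~\ref{lem:mart}, except with a further probability $2e^{-2\Lambda}$,
\[\ln\frac{d\mathbb Q}{d\mathbb P}\ge-2h\sqrt{10\kappa\Lambda}-5\kappa h^2\ge-7h\sqrt{\kappa\Lambda}.\]
Thus, outside an event of probability $9ke^{-2\Lambda}$, the transcripts $T,\bar T$ agree and this bound holds. For every set $E$ we conclude that
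\[\mathbb P[T\in E]\le e^{7h\sqrt{\kappa\Lambda}}\,\mathbb Q[\bar T\in E]+9ke^{-2\Lambda}.\]
Exchanging the two runs gives the reverse inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Accuracy is Theorem~\ref{thm:acc}. For privacy, move the starting point from $0$ to $5\Lambda e_i$ on $\D$, switch to $\bar\D$, and move back to $0$. This takes at most $11\Lambda/h$ applications of Lemma~\ref{lem:couple}. The first parameters add up to at most $77\Lambda^{3/2}\sqrt\kappa=77\eps/\sqrt\Lambda\le\eps$. The second parameter of the chain is at most $99e\,k\Lambda e^{-\Lambda}\le\delta$.
\end{proof}

\subsection{Estimation in High Dimensions}\label{sec:est}
An estimator $A:\X^m\to\mathbb R^d$ is \emph{$(\theta,\omega,\gamma)$-concentrated} on $\D$ if
\[\Pr_{S\sim\D_w^m}\big[\|A(S)-\theta\|\le\omega\big]\ge0.9\qquad\text{for every $\gamma$-dense }w.\]
The radius $\omega$ generalizes the diameter used in \cite{HLY}: for $m=1$ and $A(z)=z$, we may take $\theta$ to be the mean and $\omega$ the diameter. The mechanism is told neither $\theta$ nor $\omega$.

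\begin{theorem}\label{thm:est}
Let $0<\xi<u$ and $\delta\le10^{-3}$. For every $A$ there is an $(\eps,\delta)$-DP mechanism that needs
\[n=\tilde O\Big(\big(m+\sqrt{dm/\gamma}\big)/\eps^2\Big)\]
rows and has the following guarantee. If $A$ is $(\theta,\omega,\gamma)$-concentrated on $\D$ and $\|\theta\|\le u$, then with probability $0.99$ the output is within $O(\omega)+\xi$ of $\theta$. The hidden logarithms include $\log(u/\xi)$.
\end{theorem}
\begin{proof}
Let $L=\lceil\log_2(u/\xi)\rceil$ and $T=10^6dL^2$. We ask $k=LT$ numerical queries with $\alpha=1/10$, so privacy and the bound on $n$ follow from Theorem~\ref{thm:main}.

Start at $\mu_0=0$. Phase $\ell=0,\dots,L-1$ works in the ball of radius $u_\ell=2^{-\ell}u$ around $\mu_\ell$, beginning at $\theta_0=\mu_\ell$. In step $t$, draw $\nu\sim\mathcal N(0,\mathbf I)$ and ask
\[q(S)=\mathrm{sign}\langle\nu,A(S)-\theta_t\rangle .\]
Clamp the answer $y$ to $[-1,1]$, and let $\theta_{t+1}$ be the projection of $\theta_t+(u_\ell/\sqrt{dT})\,y\nu$ onto the ball. Let $\mu_{\ell+1}$ be the average of $\theta_0,\dots,\theta_{T-1}$. The output is $\mu_L$.

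For the analysis, replace any non-dense weights by unit weights, and any inaccurate answer by the exact value. This changes the run with probability at most $\delta$. The weights remain independent of the current $\nu$.

Let $v=\theta-\theta_t$. For $a\ne0$ we have $\E[\nu\,\mathrm{sign}\langle\nu,a\rangle]=\sqrt{2/\pi}\,a/\|a\|$; read $a/\|a\|$ as $0$ if $a=0$. The quantity $\langle v,a\rangle/\|a\|$ is always at least $-\|v\|$, and it is at least $\|v\|-2\omega$ when $\|a-v\|\le\omega$. Take $a=A(S)-\theta_t$. Conditionally on the past and the weights,
\[\E[y\langle\nu,v\rangle]\ge\sqrt{2/\pi}\,\big(0.8\|v\|-2\omega-\alpha\|v\|\big)\ge\tfrac12\|v\|-2\omega .\]
Suppose that $\|\mu_\ell-\theta\|\le u_\ell$. Expanding $\|\theta_{t+1}-\theta\|^2$ and telescoping shows that the left side, averaged over the steps, has expectation at most $u_\ell\sqrt{d/T}$. Hence
\[\E\|\mu_{\ell+1}-\theta\|\le4\omega+2u_\ell\sqrt{d/T}.\]
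By Markov's inequality, $\|\mu_{\ell+1}-\theta\|>u_{\ell+1}$ with probability at most $8\omega/u_\ell+4\sqrt{d/T}$. These bounds add up to at most $0.008$ over the phases with $u_\ell\ge4000\omega$. Any later phases move the center by at most $8000\omega$ in total. So the final error is at most $12000\omega+\xi$ with probability $0.99$.
\end{proof}

An estimator $A$ is \emph{$\zeta$-robust with error $\omega$} for a parameter $\theta$ of a distribution $P$ if, with probability $0.999$ over $S\sim P^m$, every $S'$ that differs from $S$ in at most $\zeta m$ positions satisfies $\|A(S')-\theta\|\le\omega$.

\begin{corollary}
Let $\zeta\in(0,1)$ be a constant. For every $A$ there is an $(\eps,\delta)$-DP estimator that takes $\tilde O((m+\sqrt{dm})/\eps)$ i.i.d.\ samples from $P$ and has error $O(\omega)+\xi$ with probability $0.97$, whenever $A$ is $\zeta$-robust with error $\omega$ and $\|\theta\|\le u$.
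\end{corollary}
\begin{proof}
First let $\eps=1$, $\gamma=\zeta/40$ and $n\ge40m/\zeta$. By Markov's inequality, with probability $0.98$ over $\D\sim P^n$, a fraction $0.95$ of the $m$-tuples of distinct rows have the robustness property. For any dense $w$, we can couple $S\sim\D_w^m$ with a uniform such tuple so that each position differs with probability at most $\gamma+m/n\le\zeta/20$. Then more than $\zeta m$ positions differ with probability at most $0.05$. So $A$ is $(\theta,\omega,\gamma)$-concentrated on $\D$, and Theorem~\ref{thm:est} applies. For smaller $\eps$, run this estimator on a random $\eps/2$ fraction of the samples, which amplifies privacy to $(\eps,\delta)$ \cite{BBG}.
\end{proof}

\section{Lower Bounds}\label{sec:lb}
We show that Theorems~\ref{thm:est} and \ref{thm:main} are optimal up to logarithmic factors, and that reweighting cannot be avoided. We use the fingerprinting bound in the following form.

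\begin{lemma}[\cite{BUV,SU}]\label{lem:fp}
There is a constant $0<c\le10^{-3}$ with the following property. If a $(1,c/n^2)$-DP mechanism estimates the mean of every dataset of $n$ points in $\{\pm1\}^d$ with expected $\ell_1$ error at most $d/10$, then $n\ge c\sqrt d$.
\end{lemma}

In this section $\eps=1$ and $\delta\le c/n^2$.

\begin{theorem}\label{thm:lbest}
For every constant $C_1$ there are constants $\gamma,m_0>0$ such that the following holds. For all $d\ge m\ge m_0$ and all $n$, there is an estimator $A:\X^m\to[-1,1]^d$ with this property: if a private mechanism has error at most $C_1\omega$ with probability $0.99$ whenever $A$ is $(\theta,\omega,\gamma)$-concentrated and $\omega\ge1$, then $n=\Omega(\sqrt{dm})$.
\end{theorem}
\begin{proof}
Let $t$ be a large integer constant. Set $m_0=t$, $\gamma=1/t^2$, $s=\min\{n,\lfloor m/t\rfloor\}$ and $d'=\lfloor d/s\rfloor$. A row consists of a label in $\{0,\dots,s\}$ and a vector in $\{\pm1\}^{d'}$. The estimator reads its first $ts$ samples. For each label in $[s]$, it outputs the average of the vectors with that label, or $0$ if there are none. Its remaining coordinates are $0$.

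Consider a dataset with $n'=\lfloor n/s\rfloor$ rows of each label in $[s]$, all other rows having label $0$. Let $\theta$ consist of the $s$ group means. Under unit weights, each label in $[s]$ has probability at least $1/(2s)$. If $N$ is its count in the sample, the expected squared error of its block is at most $d'\,\E[2/(N+1)]\le4d'/t$.

Passing to dense weights changes at most $\gamma ts$ samples in expectation. Each change affects at most two blocks, and a block has squared error at most $4d'$. Thus $\E\|A(S)-\theta\|^2\le12sd'/t$. So $A$ is concentrated with $\omega=\sqrt{120sd'/t}\ge1$. Choose $t$ so that $C_1\omega\le\sqrt{sd'}/100$. After clamping to $[-1,1]$, the mechanism has expected $\ell_1$ error at most $0.03\,sd'$ over the $s$ blocks.

Suppose that $n'<c\sqrt{d'}$. By Lemma~\ref{lem:fp} and the minimax theorem, there is a distribution on datasets of $n'$ vectors under which every $(1,\delta)$-DP mechanism has expected error at least $d'/10$. Put such a dataset in a uniformly random group, fill the other groups with independent draws, and return the corresponding block. This is private and has expected error at most $0.03d'$, a contradiction.

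Hence $n\ge cs\sqrt{d'}=\Omega(\sqrt{sd})$. If $s=n$, this gives $n=\Omega(d)$. Otherwise $s=\Omega(m)$. In both cases $n=\Omega(\sqrt{dm})$.
\end{proof}

\begin{theorem}
Let $\alpha,\gamma$ be sufficiently small constants, and let $m$ be sufficiently large. Every private $(\alpha,\gamma,\delta)$-accurate mechanism for $k$ numerical queries needs $n=\tilde\Omega(m+\sqrt{km})$ rows. If $\gamma=0$, it needs $n=\Omega(m\sqrt k)$ rows.
\end{theorem}
\begin{proof}
Suppose that $n\le m/10$. Let row $i$ be $(i,s_i)$, with independent uniform signs $s_i$. Pick $i$ uniformly, and ask for the sign of the first sample with index $i$, or $0$ if there is none. A dense weight vector has $w_i\ge1/2$ for a $1-2\gamma$ fraction of the indices, and for these the value of the query is within $e^{-5}$ of $s_i$. So the answer reveals $s_i$ with probability at least $1-2\gamma-\delta$. Privacy allows at most $(e+\delta)/(1+e)<0.74$. Hence $n=\Omega(m)$.

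The proof of Theorem~\ref{thm:est} uses only Definition~\ref{def:acc}. With $u=\sqrt d$ and $\xi=1$, it asks $O(d\log^3d)$ queries. Take $d=\Theta(k/\log^3k)$. If $d\ge m$, Theorem~\ref{thm:lbest} gives $n=\tilde\Omega(\sqrt{km})$. Otherwise this bound follows from $n=\Omega(m)$.

Finally, let $\gamma=0$. Let $\lceil n/m\rceil$ rows hold vectors in $\{\pm1\}^k$, and leave the other rows blank. Query $j$ returns coordinate $j$ of the first non-blank sample, or $0$ if there is none. Its value is the mean of that coordinate times a known factor of at least $1-1/e$. Lemma~\ref{lem:fp} gives $\lceil n/m\rceil\ge c\sqrt k$. Together with $n=\Omega(m)$, this proves the last claim.
\end{proof}

\section{Extension to Prediction and Replicable Algorithms}\label{sec:ext}
Both applications choose each query with fresh randomness, which is therefore independent of the weights used to answer it.

\subsection{Private Prediction}
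Let $A$ map $m$ labeled examples to a $\pm1$-valued classifier. Let $\mathrm{opt}(Q)$ be the least error on a distribution $Q$ within some reference class. Suppose that $\E_{S\sim Q^m}[\mathrm{err}_Q(A(S))]\le\mathrm{opt}(Q)+\lambda$ for every $Q$.

\begin{corollary}
Under \eqref{eq:n}, there is an $(\eps,\delta)$-DP mechanism that uses $A$ as a black box and labels $k$ public test points as they arrive. If the training and test examples are i.i.d.\ from $P$, each prediction is wrong with probability at most $\mathrm{opt}(P)+\lambda+O(\alpha+\gamma+\delta)$.
\end{corollary}
\begin{proof}
For a test point $a$, ask $q(S)=A(S)(a)$, clamp the answer to $[-1,1]$, and output a random sign with that mean. The test example is independent of $P_j$. So the error probability is at most $\E[\mathrm{err}_P(A(S))]+\alpha+\delta$, where $S\sim P_j^m$.

For each tuple of indices in $[n]^m$, the rows outside the tuple are independent of the resulting classifier. By Hoeffding's inequality, a union bound and \eqref{eq:n}, with probability $1-\delta$ all these classifiers satisfy $\mathrm{err}_P\le\mathrm{err}_{\D}+\alpha$. For dense weights, errors on $\D$ and on $P_j$ differ by at most $\gamma$. The guarantee of $A$ on $P_j$, together with $\E[\mathrm{opt}(\D)]\le\mathrm{opt}(P)$, completes the proof.
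\end{proof}

\subsection{Composing Replicable Algorithms}
An algorithm $A(S;r)$ with random seed $r$ is \emph{$\rho$-replicable} \cite{ILPS} if $\Pr[A(S;r)\ne A(S';r)]\le\rho$ for every $P$ and independent $S,S'\sim P^m$. We measure its quality by a loss $\ell(P,y)\in[0,1]$ that is convex in $P$, with $\ell(P,\bot)=1$. Examples are excess risk, the rank error of a quantile, and the indicator of failing to find an interior point.

\begin{corollary}
Assume \eqref{eq:n}. Let an analyst adaptively choose $k$ such losses $\ell_j$ and $\rho$-replicable algorithms $A_j$ on $m$ samples with countable ranges. Suppose that $A_j$ has expected loss at most $\lambda_j$ on every distribution. There is an $(\eps,\delta)$-DP mechanism whose $j$-th output $o_j$ satisfies, on every dataset,
\[\E[\ell_j(\D,o_j)-\lambda_j]\le10\rho+\gamma+\delta .\]
\end{corollary}
\begin{proof}
Draw a fresh seed $r$ and ask the vote query $A_j(\cdot\,;r)$. Let $\pi$ be the probability of its most likely value under $P_j^m$. Since $r$ is independent of $P_j$, replicability gives $\E[1-\pi]\le\rho$.

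When the mechanism is accurate, $o_j$ differs from $A_j(S;r)$, for a fresh $S\sim P_j^m$, with probability at most $10(1-\pi)$. Indeed, this probability equals $1-\pi$ if $\pi\ge0.9$, and the bound exceeds $1$ otherwise. For dense weights, convexity gives $\ell_j(\D,y)\le\ell_j(P_j,y)+\gamma$ for every $y$. Combining these bounds with the failure probability $\delta$ proves the claim.
\end{proof}

In particular, one such task can be solved on each of $d$ columns with $\tilde O(m+\sqrt{dm})$ rows, however the columns are correlated.

\end{document}
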